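\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Kry}{\mathcal{K}}
\newcommand{\Poi}{\mathcal{P}}
\newcommand{\bB}{\bar{B}}
\newcommand{\xe}{x^{\mathrm{ex}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\trace}{\operatorname{trace}}

\title{Generalized Cross Validation in Hybrid Methods:\\ a Square-Root Law and Its Consequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper analyzes generalized cross validation (GCV) in hybrid methods, which combine Tikhonov regularization with $k$ steps of Golub-Kahan bidiagonalization. If the data have non-negligible components along a sufficiently dense set of small singular values, the trace in the projected GCV functional is shown to be proportional to the square root of the regularization parameter, up to explicit errors. Where these errors are small, projected GCV therefore reproduces the heuristic discrepancy principle of Hanke and Raus, rather than GCV for the full problem. It then attains the optimal deterministic error order under customary noise and regularity conditions. A model with Gaussian white noise, regularly spaced singular values of order $i^{-p}$, $p>1/2$, and power-law solutions of limited smoothness is studied in detail. In this model, for any fixed $a>0$ and every $k\leq n^{1-a}$, the error of projected GCV exceeds that of optimally tuned Tikhonov regularization by a power of the dimension $n$. Except possibly in a narrow range of iterations, the same holds for the global minimizers of weighted GCV, whatever the weight, and of the projected predictive risk estimator, whatever the variance supplied to it.
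\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the choice of the regularization parameter for large discrete ill-posed problems
\begin{equation}\label{eq:problem}
b=A\xe+e,\qquad A\in\R^{m\times n},\qquad \|A\|=1,
\end{equation}
where the noise $e$ is unknown and $\|\cdot\|$ is the 2-norm. The Tikhonov solution $x(\alpha)$ minimizes $\|Ax-b\|^2+\alpha\|x\|^2$ over $\R^n$. A hybrid method computes the minimizer $x_k(\alpha)$ of the same functional over the Krylov subspace $\Kry_k=\Kry_k(A^TA,A^Tb)$. It does so by $k$ steps of Golub-Kahan bidiagonalization (GKB), which reduce $A$ to a bidiagonal matrix $\bB_k\in\R^{(k+1)\times k}$. The two residual norms are denoted by
\[
r(\alpha)=\|b-Ax(\alpha)\|,\qquad r_k(\alpha)=\|b-Ax_k(\alpha)\|.
\]

When the noise level is unknown, a standard way of choosing $\alpha$ is generalized cross validation (GCV). Its functional contains the trace of a function of $AA^T$, which is expensive for large problems. Hybrid methods commonly replace this trace by
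\begin{equation}\label{eq:D}
D_k(\alpha)=\trace\left(\alpha(\bB_k\bB_k^T+\alpha I)^{-1}\right)=1+\sum_{j=1}^k\frac{\alpha}{\alpha+\theta_j},
\end{equation}
where the Ritz values $\theta_1\geq\dots\geq\theta_k>0$ are the eigenvalues of $\bB_k^T\bB_k$. Table \ref{tab:rules} collects the resulting functionals, including the projected version of the unbiased predictive risk estimator (UPRE). It also lists the heuristic discrepancy principle, which contains no trace at all.

\begin{table}[ht]
\centering
\caption{Parameter choice rules. Each functional is minimized over an interval $[\alpha_0,1]$, $\alpha_0\geq0$. The weight satisfies $0<\omega\leq1$, and $\gamma\geq0$ is twice the presumed noise variance.}\label{tab:rules}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l}
\hline
\textbf{Functional} & \textbf{Rule}\\ \hline
$r(\alpha)^2/\left(\trace(\alpha(AA^T+\alpha I)^{-1})\right)^2$ & GCV \cite{GHW}\\
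$P_k(\alpha)=r_k(\alpha)^2/D_k(\alpha)^2$ & projected GCV \cite{Bjorck,KO}\\
$P_{k,\omega}(\alpha)=r_k(\alpha)^2/\left((1-\omega)(k+1)+\omega D_k(\alpha)\right)^2$ & weighted GCV \cite{CNO}\\
$r_k(\alpha)^2-\gamma D_k(\alpha)$ & projected UPRE \cite{RVA}\\
$H(\alpha)=r(\alpha)/\sqrt{\alpha}$ & heuristic discrepancy \cite{HR,KR}\\ \hline
\end{tabular}
\end{table}

It is not obvious what projected GCV approximates. Chung, Nagy and O'Leary \cite{CNO} observed that it oversmooths, and introduced the weight $\omega$ as a remedy. Renaut, Vatankhah and Ardestani \cite{RVA} derived the value $\omega=(k+1)/m$ by supposing that $\bB_k$ captures the $k$ dominant singular values of $A$; see also \cite{NR}. The limit $k\to n$ is treated in \cite{CCJ}. Gazzola and Sabat\'e Landman \cite{GSL} apply one Newton step to $P_k$ per GKB iteration and stop when the parameter stabilizes. They note that $D_k$ is far below the true trace, and that stabilization does not guarantee closeness to the GCV parameter. The survey \cite{CG} lists the relation between projected and full-dimensional parameters as a partly open question.

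The aim of this paper is to determine what projected GCV selects when $k$ is small compared with $n$. There are three main results, all in exact arithmetic.
\begin{enumerate}
\item If $b$ has non-negligible components along a sufficiently dense set of small singular values, then $D_k(\alpha)\approx c_k\sqrt\alpha$ on an explicit range of $\alpha$ (Theorem \ref{thm:sqrt}). If the minimizer of $H$ lies in this range and the residual cannot be reduced much further, the projected GCV parameter nearly minimizes $H$ (Theorem \ref{thm:hd}). No decay law and no noise distribution are assumed. An error bound of optimal deterministic order follows under noise and regularity conditions (Corollary \ref{cor:rate}).
\item In the power-law model with white noise of Section \ref{sec:white}, the exact orders of the parameter and of the error are found once an initial phase is over (Theorem \ref{thm:orders}). The parameter stays on a long plateau at the level of the heuristic discrepancy parameter, and then decreases slowly. For every $k\leq n^{1-a}$ the error is suboptimal by a power of $n$ (Corollary \ref{cor:all}).
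\item In the same model, weighting does not remove this loss. Outside a narrow range of iterations, every global minimizer of $P_{k,\omega}$ with $k\leq n^{1-a}$ is suboptimal by a power of $n$, even if $\omega$ is chosen with knowledge of $\xe$ (Theorem \ref{thm:nogo}). Beyond that range the family $x_k(\alpha)$ does contain a solution of optimal order, but no weight selects it.
\end{enumerate}

Several ingredients have precedents. For a fixed measure with positive density on $[0,1]$, the arcsine law for the zeros of orthogonal polynomials \cite{ET} gives $D_k(\alpha)/k\to\sqrt{\alpha/(1+\alpha)}$ at fixed $\alpha$. Limit distributions of Ritz values of large matrices are obtained by potential theory in \cite{BK,Kuijlaars}. Theorem \ref{thm:sqrt} is a non-asymptotic counterpart that remains informative for the very small $\alpha$ needed in regularization. Levin and Meltzer \cite{LM} point out that the usual derivation of GCV fails because $\bB_k$ depends on the noise, and they report suboptimal results for weighted GCV. The difference between $k$ and the true degrees of freedom of a Krylov method is studied in \cite{KS}. The link between projected GCV and $H$, and the lower bound for all weights, appear to be new.

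Section \ref{sec:background} gathers the tools. Section \ref{sec:main} proves the square-root law and its deterministic consequences. Section \ref{sec:white} deals with white noise, and Section \ref{sec:end} concludes.

\section{Background}\label{sec:background}

This section records standard properties of GKB and a sampling inequality for polynomials. The singular triplets of $A$ are $(s_i,u_i,v_i)$, with $1=s_1\geq s_2\geq\cdots$. Throughout, $b_i=u_i^Tb$, $T=A^TA$ and $g=A^Tb$.

\subsection{Hybrid methods based on GKB}

Suppose that $\dim\Kry_{k+1}=k+1$; this will follow from the hypotheses of each theorem. GKB produces an orthonormal basis $V_k$ of $\Kry_k$ with
\begin{equation}\label{eq:lanczos}
TV_k=V_k\hat T_k+\varrho_k\hat v e_k^T,\qquad \hat T_k=\bB_k^T\bB_k,\qquad 0<\varrho_k\leq1 .
\end{equation}
Here $e_j$ is the $j$th coordinate vector, and $\hat v$ is a unit vector parallel to $\phi_k(T)g$, where
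\[
\phi_k(t)=\prod_{j=1}^k(1-t/\theta_j).
\]
Interlacing gives $\theta_j\leq s_j^2$. Moreover, $r_k(\alpha)^2$ is the Gauss-Radau upper bound for $r(\alpha)^2$ \cite{CGR,GSL}. That is, there are weights $w_j\geq0$, independent of $\alpha$, such that
\begin{equation}\label{eq:radau}
r(\alpha)^2\leq r_k(\alpha)^2=w_0+\sum_{j=1}^k w_j\frac{\alpha^2}{(\alpha+\theta_j)^2}.
\end{equation}
The functions $r$, $r_k$ and $D_k$ are nondecreasing, and $D_k$ is concave. The next lemma rests on the well-known collinearity of shifted residuals; see, e.g., \cite{FM}.

\begin{lemma}\label{lem:shift}
For every real $t$,
\begin{equation}\label{eq:lowerphi}
\|\phi_k(T)g\|\,\min_j|t-\theta_j|\leq\|b\|\,|\phi_k(t)|.
\end{equation}
For every $\alpha>0$,
\begin{equation}\label{eq:proj}
r_k(\alpha)-r(\alpha)\leq r_k(0)\exp(1-D_k(\alpha)),\qquad
\|x_k(\alpha)-x(\alpha)\|\leq\frac{r_k(0)}{2\sqrt\alpha}\exp(1-D_k(\alpha)).
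\end{equation}
\end{lemma}
\begin{proof}
If $t$ is not a Ritz value, let $z=\|g\|V_k(\hat T_k-tI)^{-1}e_1$. By (\ref{eq:lanczos}),
\[
g-(T-tI)z=-\|g\|\varrho_k\left(e_k^T(\hat T_k-tI)^{-1}e_1\right)\hat v .
\]
The left side is $\psi(T)g$ for a polynomial $\psi$ of degree at most $k$ with $\psi(t)=1$. Being parallel to $\hat v$, it equals $\phi_k(T)g/\phi_k(t)$. Taking norms and using $\|g\|\leq\|b\|$ proves (\ref{eq:lowerphi}).

The choices $t=0$ and $t=-\alpha$ give $z=x_k(0)$ and $z=x_k(\alpha)$, so that
\[
x(\alpha)-x_k(\alpha)=(T+\alpha I)^{-1}A^T(b-Ax_k(0))/\phi_k(-\alpha).
\]
Now $\log\phi_k(-\alpha)=\sum_j\log(1+\alpha/\theta_j)\geq D_k(\alpha)-1$. The bounds $\|A(T+\alpha I)^{-1}A^T\|\leq1$ and $\|(T+\alpha I)^{-1}A^T\|\leq1/(2\sqrt\alpha)$ then yield (\ref{eq:proj}).
\end{proof}

\subsection{Polynomials bounded on a fine grid}

Sharp results of the following type for equispaced points are in \cite{CR,Rakhmanov}. A crude version for irregular points is enough here.

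\begin{lemma}\label{lem:grid}
Let $f$ be a real polynomial of degree at most $d$, where $d\geq1$. If every point of $[s-R,s+R]$ lies within $R/(50d)$ of a point where $|f|\leq B$, then $|f(s)|\leq2B$.
\end{lemma}
\begin{proof}
One may take $s=0$, $R=1$ and $f\neq0$. Let $F(u)=f(u)(1-u^2)^{10d}$ and $\mu=\max_{[-1,1]}|F|$. On $[-1/4,1/4]$ one has $|f|\leq(16/15)^{10d}\mu$. By the extremal growth of Chebyshev polynomials, $|f|\leq8^d(16/15)^{10d}\mu$ on $[-1,1]$. Hence $|F(u)|\leq(8\cdot0.8^{10})^d\mu<\mu$ for $1/2\leq|u|\leq1$, and $\mu$ is attained in $(-1/2,1/2)$.

Bernstein's inequality gives $|F'(u)|\leq21d\mu/\sqrt{1-u^2}\leq25d\mu$ for $|u|\leq0.52$. Comparing the maximum with a nearby point where $|f|\leq B$ gives $\mu\leq B+\mu/2$. Finally, $|f(0)|\leq\mu$.
\end{proof}

\section{The projected GCV functional}\label{sec:main}

This section is deterministic. Fix $k$, a level $S\in(0,1]$ and a threshold $\eta\in(0,1]$, and set
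\begin{equation}\label{eq:intervals}
h=\frac{S}{800k},\qquad I_j=(jh,(j+1)h],\quad 1\leq j<800k .
\end{equation}
Call $I_j$ \emph{light} if $\sum_{s_i\in I_j}b_i^2<\eta^2\|b\|^2$, where $b\neq0$, and let $J$ be the number of light intervals. The results below use the following
\begin{equation}\label{eq:assumption}
\textbf{assumption:}\qquad L:=(J+1)\log\frac1{h\eta}\leq\frac k{24}.
\end{equation}
It says that the singular values below $S$ that are present in $b$ are too dense to be resolved in $k$ steps. Nothing is required above $S$. The threshold enters only through its logarithm, so tiny noise components are enough to keep an interval from being light. The numerical constants have not been optimized.

\subsection{A square-root law for the projected trace}

\begin{theorem}\label{thm:sqrt}
Under assumption (\ref{eq:assumption}) there is a number $c_k$ with $k/(8s_{\lceil k/2\rceil})\leq c_k\leq10k/S$ such that
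\begin{equation}\label{eq:sqrt}
c_k\sqrt\alpha\left(1-\frac{12\alpha}{S^2}\right)-3L\;\leq\;D_k(\alpha)\;\leq\;c_k\sqrt\alpha+3L\qquad\text{for all }\alpha\geq0 .
\end{equation}
\end{theorem}
\begin{proof}
Put $\Lambda=\log(1/(h\eta))$, so that $L\geq\Lambda>6$ and $J<k$. More than $k$ intervals are not light, hence $\dim\Kry_{k+1}=k+1$. Define
\[
f(s)=\frac{\|b\|\,\phi_k(s^2)}{\|\phi_k(T)g\|},\qquad U(s)=\log|f(s)|,\qquad U^\pm=\max\{\pm U,0\}.
\]
The zeros of $f$ form the real set $Z=\{\pm\sqrt{\theta_j}\}$. Therefore $\log|f(iy)|=\int_\R\Poi_yU\,ds$ for $y>0$, where $\Poi_y(s)=y/(\pi(s^2+y^2))$ is the Poisson kernel. Applying $y\partial_y$ to both sides gives
\begin{equation}\label{eq:poisson}
2(D_k(y^2)-1)=\int_\R Q_yU\,ds,\qquad Q_y(s)=\frac y\pi\,\frac{s^2-y^2}{(s^2+y^2)^2}.
\end{equation}
The kernel satisfies
\begin{equation}\label{eq:kernel}
|Q_y|\leq\Poi_y,\qquad \frac y{\pi s^2}\left(1-\frac{3y^2}{s^2}\right)\leq Q_y(s)\leq\frac y{\pi s^2}.
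\end{equation}
The plan is to show that only the part of $U^+$ outside $[-S/2,S/2]$ matters in (\ref{eq:poisson}).

\emph{Pointwise bounds.} By (\ref{eq:lowerphi}), $|f(s)|\geq\min_j|s^2-\theta_j|\geq\dist(s,Z)^2$. Thus
\begin{equation}\label{eq:Uminus}
U^-(s)\leq2\log^+\frac1{\dist(s,Z)},\qquad s\in\R .
\end{equation}
Since $\sum_is_i^2f(s_i)^2b_i^2=\|b\|^2$, each interval that is not light contains a point where $|f|\leq1/(h\eta)$. Choose one point $t_l$ in each light interval, and let $\tilde f(s)=f(s)\prod_{l=1}^J(s^2-t_l^2)$. This even polynomial has degree at most $4k$, and every point of $[-S,S]$ lies within $2h$ of a point where $|\tilde f|\leq1/(h\eta)$. Lemma \ref{lem:grid} with $d=4k$ and $R=S/2$ gives $|\tilde f|\leq2/(h\eta)$ on $[-S/2,S/2]$. Hence
\begin{equation}\label{eq:Uplus}
U^+(s)\leq\Lambda+1+\sum_{l=1}^J\left(\log^+\frac1{|s-t_l|}+\log^+\frac1{|s+t_l|}\right),\qquad|s|\leq S/2 .
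\end{equation}

\emph{Averaged bounds.} The kernel $\Poi_y$ is a probability density bounded by $1/(\pi y)$. For a finite set $Y\subset\R$ this implies
\[
\int_\R\Poi_y(s)\log^+\frac1{\dist(s,Y)}\,ds\leq\int_0^\infty\min\left\{1,\frac{|Y|\exp(-v)}y\right\}dv\leq1+\log^+\frac{|Y|}y .
\]
Let $y\geq h$, and note that $|Z|\leq2k\leq1/(400h)$. Then (\ref{eq:Uminus}) and (\ref{eq:Uplus}) give
\[
\int_\R\Poi_yU^-\,ds+\int_{|s|\leq S/2}\Poi_yU^+\,ds\leq(4\Lambda-9)+\Lambda+1+2J(1+\Lambda)\leq5L-8 .
\]
Define
\[
c_k=\frac1{2\pi}\int_{|s|>S/2}\frac{U^+(s)}{s^2}\,ds .
\]
By (\ref{eq:poisson}) and (\ref{eq:kernel}), the bounds (\ref{eq:sqrt}) hold for $\alpha\geq h^2$, even with $5L/2$ in place of $3L$.

\emph{Size of $c_k$ and small $\alpha$.} Taking $\sqrt\alpha=S/6$ gives $c_kS/9\leq k+1+5L/2\leq10k/9$, which is the upper bound for $c_k$. In particular $c_kh\leq1/80$. For $\alpha<h^2$ the left side of (\ref{eq:sqrt}) is therefore negative, while $D_k(\alpha)\leq D_k(h^2)\leq3L$. This proves (\ref{eq:sqrt}) for all $\alpha$.

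Finally, by interlacing at least $k/2$ Ritz values are at most $s_{\lceil k/2\rceil}^2$. Hence $k/4\leq D_k(s_{\lceil k/2\rceil}^2)\leq c_ks_{\lceil k/2\rceil}+k/8$, which is the lower bound for $c_k$.
\end{proof}

Define
\begin{equation}\label{eq:tau}
\ell_k=\frac{24L\,s_{\lceil k/2\rceil}}k\geq\frac{3L}{c_k},\qquad\tau(\alpha)=\frac{\ell_k}{\sqrt\alpha}+\frac{12\alpha}{S^2}.
\end{equation}
Theorem \ref{thm:sqrt} implies that $|D_k(\alpha)/(c_k\sqrt\alpha)-1|\leq\tau(\alpha)$, and this is small for $\ell_k\ll\sqrt\alpha\ll S$. On this range the spectrum of $A$ enters the leading term only through $c_k$, a factor that has no effect on the minimization of $P_k$.

\subsection{Link with the heuristic discrepancy principle}

The upper bound in (\ref{eq:sqrt}) does not deteriorate for large $\alpha$. This allows the global minimizer of $P_k$ to be controlled without knowing in advance where it lies.

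\begin{theorem}\label{thm:hd}
Assume (\ref{eq:assumption}), and let $\alpha_k$ minimize $P_k$ over $[\alpha_0,1]$. Let $\alpha>0$ belong to this interval, and suppose that, for some $\kappa\in(0,1]$,
\[
r_k(\alpha_0)\geq\kappa\,r(\alpha)\qquad\text{and}\qquad\tau(\alpha)\leq\kappa/4 .
\]
Then $\alpha_k>0$ and
\begin{equation}\label{eq:hd}
H(\alpha_k)\leq\frac{r_k(\alpha_k)}{\sqrt{\alpha_k}}\leq\left(1+\frac{11\,\tau(\alpha)}\kappa\right)H(\alpha).
\end{equation}
\end{theorem}
\begin{proof}
Write $\tau=\tau(\alpha)\leq1/4$. By Theorem \ref{thm:sqrt} and (\ref{eq:tau}),
\[
D_k(\alpha)\geq(1-\tau)c_k\sqrt\alpha\geq(1-\tau)\,3L/\tau\geq1/\tau .
\]
Thus $\exp(1-D_k(\alpha))\leq1/D_k(\alpha)\leq\tau$, and (\ref{eq:proj}) gives $r_k(\alpha)\leq r(\alpha)/(1-\tau)$. Also $D_k(\alpha_k)\leq c_k(\sqrt{\alpha_k}+\ell_k)$. The inequality $P_k(\alpha_k)\leq P_k(\alpha)$ now yields
\begin{equation}\label{eq:hd0}
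\frac{r_k(\alpha_k)}{\sqrt{\alpha_k}+\ell_k}\leq\frac{H(\alpha)}{(1-\tau)^2}.
\end{equation}
Since $r_k(\alpha_k)\geq\kappa r(\alpha)$, it follows that $\sqrt{\alpha_k}+\ell_k\geq\frac9{16}\kappa\sqrt\alpha$. As $\ell_k\leq\tau\sqrt\alpha$, one gets $\sqrt{\alpha_k}\geq\kappa\sqrt\alpha/4$ and $\ell_k/\sqrt{\alpha_k}\leq4\tau/\kappa$. Insert this in (\ref{eq:hd0}) and use $(1+4\tau/\kappa)(1-\tau)^{-2}\leq1+11\tau/\kappa$. The first inequality in (\ref{eq:hd}) is (\ref{eq:radau}).
\end{proof}

The standard error analysis of the heuristic discrepancy principle \cite{HR,KR} can now be transferred to projected GCV. As there, it uses a condition on the noise and a regularity condition on the solution. Let $z(\alpha)=\alpha(T+\alpha I)^{-1}\xe$, so that $\|z(\alpha)\|$ is the Tikhonov error for exact data.

\begin{corollary}\label{cor:rate}
Assume (\ref{eq:assumption}) and $e\neq0$. Let $\xe=T^\nu w$ with $0<\nu\leq1/2$, and let $\alpha_e=(\|e\|/\|w\|)^{2/(2\nu+1)}$ belong to $[\alpha_0,1]$. Suppose that, for some $\kappa\in(0,1]$ and $K>0$,
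\[
r_k(\alpha_0)\geq\kappa\|e\|,\qquad\tau(\alpha_e)\leq\kappa/8,\qquad\sqrt\alpha\,\|z(\alpha)\|\leq K\|Az(\alpha)\|\quad(0<\alpha\leq1).
\]
Then every minimizer $\alpha_k$ of $P_k$ over $[\alpha_0,1]$ satisfies
\[
\|x_k(\alpha_k)-\xe\|\leq\frac{8+16K}\kappa\,\|w\|^{\frac1{2\nu+1}}\|e\|^{\frac{2\nu}{2\nu+1}} .
\]
\end{corollary}
\begin{proof}
Let $E=\|e\|/\sqrt{\alpha_e}$, which is the product of norms in the claim. One has $|r(\alpha)-\|Az(\alpha)\||\leq\|e\|$ and $\|Az(\alpha)\|\leq\|w\|\alpha^{\nu+1/2}$, so $r(\alpha_e)\leq2\|e\|$. Theorem \ref{thm:hd}, applied with $\alpha_e$ and $\kappa/2$, gives $r_k(\alpha_k)/\sqrt{\alpha_k}\leq8E$. Hence also $\|e\|/\sqrt{\alpha_k}\leq8E/\kappa$.

The error consists of three parts. The projection error is at most $4E$ by (\ref{eq:proj}). The propagated noise is at most $\|e\|/(2\sqrt{\alpha_k})\leq4E/\kappa$. Finally, $\|z(\alpha_k)\|\leq K(r_k(\alpha_k)+\|e\|)/\sqrt{\alpha_k}\leq16KE/\kappa$.
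\end{proof}

\begin{remark}
The noise condition holds for all $k$ if, for instance, the component of $e$ orthogonal to the range of $A$ has norm at least $\kappa\|e\|$. The noise may be correlated or deterministic.
\end{remark}

\begin{remark}
The proofs of this section apply to bounded operators between Hilbert spaces. The sums over singular values become integrals with respect to the spectral measure of $b$ for $(AA^*)^{1/2}$, and $s_{\lceil k/2\rceil}$ is replaced by $1$. Suppose that this measure gives each interval $I\subset(0,1]$ a mass of at least $c|I|^d$, for fixed $c,d>0$. Then (\ref{eq:assumption}) holds for all large $k$, with $S=1$, $J=0$ and $\ell_k=O(k^{-1}\log k)$. For such problems the square-root law persists however long the iteration runs.
\end{remark}

\section{Problems with white noise}\label{sec:white}

The bound of Corollary \ref{cor:rate} has the optimal order when only $\|e\|$ is known about the noise. White noise permits smaller errors, and GCV is designed to exploit this. This section measures how much of that gain is lost by projection.

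\subsection{The model and preliminary estimates}

Fix $p>1/2$, $0<\beta<p$ and a small $a>0$, and put $q=2p+2\beta$. Consider a sequence of problems (\ref{eq:problem}) with $n\to\infty$, $n\leq m\lesssim n$, and
\begin{equation}\label{eq:model}
s_i\asymp i^{-p},\qquad s_i-s_{i+1}\asymp i^{-p-1},\qquad|\xi_i|\asymp i^{-\beta-1/2},\qquad e\sim\mathcal N(0,\sigma^2I_m),
\end{equation}
where $\xi_i=v_i^T\xe$ and $i\leq n$ ($i<n$ in the second relation). Positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $p,\beta,a$ and the constants of the model.

The number $N=\alpha^{-1/(2p)}$ is called the \emph{resolution} of $\alpha$. It has the order of the number of singular components retained in $x(\alpha)$. The search interval is $[n^{-2p},1]$, that is, $1\leq N\leq n$. Set
\[
\delta^2=m\sigma^2,\qquad N_H=\delta^{-2/q},\qquad N_*=\sigma^{-2/(q+1)},\qquad k_H=N_H^{p/(p+1)},\qquad k_*=N_*^{p/(p+1)} .
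\]
It will turn out that $N_H$ is the order of the resolution chosen by $H$. The resolution $N_*$ balances bias and variance, and gives the classical error rate $N_*^{-\beta}$; compare \cite{HuR}. The noise level is assumed to satisfy
\begin{equation}\label{eq:level}
n^a\leq N_H\leq n^{1-a}.
\end{equation}
This condition persists when $a$ is decreased. Since $N_*^{q+1}=mN_H^q$, it implies $N_*/N_H\geq n^{a/(q+1)}$ and $n/N_*\gtrsim n^{a/2}$.

Complete the $u_i$ to an orthonormal basis of $\R^m$, and let $\varepsilon_i=u_i^Te$. Let $\Omega_n$ be the event that
\[
|\varepsilon_i|\leq\sigma\log n\ \text{ and }\ |b_i|\geq\sigma n^{-2}\quad(i\leq n),\qquad
0.9\leq\frac1{j\sigma^2}\sum_{i\leq j}\varepsilon_i^2\leq1.1\quad(\log^2n\leq j\leq m).
\]
Gaussian and chi-squared tail bounds, the boundedness of the Gaussian density, and a union bound show that the probability of $\Omega_n$ tends to one. \emph{All statements in this section assume (\ref{eq:model}) and (\ref{eq:level}), and hold on $\Omega_n$ for sufficiently large $n$.} In particular, they hold simultaneously for all the iterations and weights considered, and GKB does not break down for $k<n$.

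\begin{lemma}\label{lem:full}
Let $1\leq N\leq n$ and $\alpha=N^{-2p}$.
\begin{enumerate}
\item[(a)] $cN^{-q}-C\sigma^2N\leq r(\alpha)^2-\|e\|^2\leq CN^{-q}-c\sigma^2N$, and $r(\alpha)^2\asymp\delta^2+N^{-q}$.
\item[(b)] $\|x(\alpha)-\xe\|\lesssim N^{-\beta}$ if $N\leq N_*$, and $\|x(\alpha)-\xe\|\gtrsim N^{-\beta}$ if $N\leq cN_*$.
\item[(c)] If $N\geq N_*$ and $z\in\R^n$ satisfies $\|b-Az\|^2\leq\|e\|^2-c_1\sigma^2N$ for a fixed $c_1>0$, then $\|z-\xe\|^2\gtrsim\sigma^2N^{2p+1}$, with a constant that also depends on $c_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varphi_i=\alpha/(\alpha+s_i^2)$. Then $\varphi_i\asymp\min\{1,(i/N)^{2p}\}$, $1-\varphi_i\asymp\min\{1,(N/i)^{2p}\}$, and
\[
r(\alpha)^2-\|e\|^2=\sum_{i\leq n}\varphi_i^2s_i^2\xi_i^2+2\sum_{i\leq n}\varphi_i^2s_i\xi_i\varepsilon_i-\sum_{i\leq n}(1-\varphi_i^2)\varepsilon_i^2 .
\]
The first sum is $\asymp N^{-q}$ because $q<4p$. If $N<2\log^2n$, the terms involving noise, here and in (b), are $O(\sigma\log^Cn)$ and thus negligible. Otherwise, split the sums into $i\leq N$ and dyadic blocks beyond $N$. The last sum is $\asymp\sigma^2N$ because $2p>1$. By Cauchy-Schwarz on each block and $q>1$, the middle sum is $O((N^{-q}\sigma^2N)^{1/2})$. Young's inequality gives the first part of (a). The second part follows from the first and from $r(\alpha)^2\gtrsim\sum_{n/2<i\leq n}b_i^2\gtrsim\delta^2$, where $n^{-q}=o(\delta^2)$ has been used.

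For (b), the squared bias is $\sum\varphi_i^2\xi_i^2\asymp N^{-2\beta}$. The squared propagated noise is at most
\[
\alpha^{-1}\sum(1-\varphi_i)\varepsilon_i^2\lesssim\sigma^2N^{2p+1}=N^{-2\beta}(N/N_*)^{q+1}.
\]

For (c), put $u=z-\xe$ and $\alpha'=(c_2N)^{-2p}$, with $0<c_2<1$. Completing the square gives
\[
c_1\sigma^2N\leq2e^TAu-\|Au\|^2\leq\alpha'\|u\|^2+\sum_{i\leq n}\frac{s_i^2\varepsilon_i^2}{s_i^2+\alpha'}\leq\alpha'\|u\|^2+Cc_2\sigma^2N .
\]
The claim follows when $c_2$ is a small enough constant.
\end{proof}

For $n^a\leq k\leq n^{1-a}$ define
\[
M=\min\{k^{1+1/p},n\},\qquad\zeta=\frac a{6(p+1)},\qquad\bar N=n^{-\zeta}M .
\]
It follows directly from (\ref{eq:level}) that
\begin{equation}\label{eq:Nbar}
\bar N\geq n^{2\zeta}k,\qquad\bar N\geq n^{2\zeta}N_H\ \text{ if }k\geq n^ak_H,\qquad\bar N\geq n^{2\zeta}N_*\ \text{ if }k\geq n^ak_* .
\end{equation}

\begin{lemma}\label{lem:projected}
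Let $n^a\leq k\leq n^{1-a}$, $1\leq N\leq\bar N$ and $\alpha=N^{-2p}$.
\begin{enumerate}
\item[(a)] Assumption (\ref{eq:assumption}) holds for suitable $S$ and $\eta$, with $\tau(\alpha)\lesssim(k/N)^{2p}+n^{-p\zeta}\log n$.
\item[(b)] $D_k(\alpha)\asymp k\min\{1,(k/N)^p\}$ and $k+1-D_k(\alpha)\asymp\min\{N,k\}$.
\item[(c)] $\alpha D_k'(\alpha)\gtrsim\min\{1,N/k\}\,D_k(\alpha)$.
\item[(d)] Parts (a) and (b) of Lemma \ref{lem:full} hold with $r_k$ and $x_k$ in place of $r$ and $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The assumption.} Take $S=s_{Kk}$, with $K$ a large integer constant, and $\eta=\sigma n^{-2}/\|b\|$; note that $\|b\|\asymp1$. The gaps between the singular values in $(0,S]$ are at most $CS/(Kk)\leq h$. Each $I_j$ with $(j+1)h\geq s_n$ thus contains a singular value and is not light. Hence $J\leq s_n/h\lesssim k^{1+p}n^{-p}$, and
\[
L\lesssim k(k/M)^p\log n=o(k),\qquad c_k\asymp k^{1+p},\qquad\ell_k\lesssim M^{-p}\log n .
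\]
This proves (a).

\emph{The largest Ritz values.} Next it is shown, by a Kaniel-Paige-Saad type argument, that for a small constant $c_0>0$
\begin{equation}\label{eq:ritz}
s_j^2/2\leq\theta_j\leq s_j^2,\qquad j\leq c_0k .
\end{equation}
By (\ref{eq:model}) there is an integer constant $K'\geq2$ such that $|1-s_j^2/s_i^2|\geq2$ for $i>K'j$, while $|1-s_j^2/s_i^2|\geq c|i-j|/j$ for $i\leq K'j$. For $j\leq c_0k$ and small $c_0$ it follows that
\[
\prod_{i\leq k,\,i\neq j}\left|1-\frac{s_j^2}{s_i^2}\right|\geq\left(\frac cj\right)^{K'j-1}(j-1)!\,(K'j-j)!\;2^{k-K'j}\geq C^{-j}2^k\geq2^{k/2}.
\]
The polynomial $\psi_j(t)=\prod_{i\leq k,\,i\neq j}(s_i^2-t)/(s_i^2-s_j^2)$ is therefore at most $2^{-k/2}$ in modulus on $[0,s_k^2]$. So $\Kry_k$ contains the vector $\psi_j(T)g/(s_jb_j)=v_j+y_j$, where $y_j\in\operatorname{span}\{v_i:i>k\}$ and $\|y_j\|\leq n^C2^{-k/2}$. On the span of the first $j$ such vectors, the Rayleigh quotient of $T$ is at least $s_j^2/(1+kn^{2C}2^{-k})$. The Courant-Fischer theorem gives (\ref{eq:ritz}).

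\emph{The trace.} By (a), there is a constant $K_0\geq1$ such that $\tau(\alpha)$ and $\tau(4\alpha)$ are at most $1/10$ for $K_0k\leq N\leq\bar N$. On this range $D_k(\alpha)\asymp k(k/N)^p$, and concavity gives
\[
3\alpha D_k'(\alpha)\geq D_k(4\alpha)-D_k(\alpha)\geq D_k(\alpha)/2 .
\]
For $N\leq K_0k$, monotonicity gives $D_k(\alpha)\asymp k$. In this case (\ref{eq:ritz}) provides at least $cN$ Ritz values of the order of $\alpha$, so
\[
N\lesssim\sum_j\frac{\alpha\theta_j}{(\alpha+\theta_j)^2}=\alpha D_k'(\alpha)\leq k+1-D_k(\alpha)\leq\sum_j\frac{s_j^2}{s_j^2+\alpha}\lesssim N .
\]
For larger $N$, monotonicity then gives $k+1-D_k(\alpha)\asymp k$. This proves (b) and (c).

Finally, $D_k(\alpha)\gtrsim k(k/\bar N)^p\geq n^{p\zeta}$. The differences in (\ref{eq:proj}) are thus smaller than every negative power of $n$, which proves (d).
\end{proof}

\subsection{Projected GCV}

\begin{theorem}\label{thm:orders}
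Let $n^ak_H\leq k\leq n^{1-a}$ and $N_k=(N_H^q\max\{k,N_H\})^{1/(q+1)}$. Every global minimizer $\alpha_k$ of $P_k$ satisfies
\[
\alpha_k\asymp N_k^{-2p},\qquad\|x_k(\alpha_k)-\xe\|\asymp N_k^{-\beta}\asymp\left(\frac n{\max\{k,N_H\}}\right)^{\beta/(q+1)}N_*^{-\beta}.
\]
If in addition $k=o(N_H)$, then $H(\alpha_k)/\min H\to1$.
\end{theorem}
\begin{proof}
Let $N$ be the resolution of $\alpha$. Lemma \ref{lem:projected} gives
\begin{equation}\label{eq:Porder}
k^{2+2p}P_k(\alpha)\asymp(N_H^{-q}+N^{-q})\max\{k,N\}^{2p},\qquad N\leq\bar N .
\end{equation}
The bound $r_k\geq r\gtrsim\delta$ and the monotonicity of $D_k$ give
\begin{equation}\label{eq:Ptail}
k^{2+2p}P_k(\alpha)\gtrsim N_H^{-q}\bar N^{2p},\qquad N>\bar N .
\end{equation}

Suppose first that $k>K_1N_H$, where the constant $K_1\geq1$ is fixed below. Put
\[
F(\alpha)=\frac{(k+1)^2P_k(\alpha)}{\|e\|^2},\qquad t=\frac{N_k}k=\left(\frac{N_H}{N_k}\right)^q=\left(\frac{N_H}k\right)^{q/(q+1)}.
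\]
At $N=N_k$, parts (b) and (d) of Lemma \ref{lem:projected} give $F\leq1+Ct$, with $C$ independent of $K_1$. Fix $K_1$ so that $Ct<1$. By (\ref{eq:Nbar}), (\ref{eq:Porder}) and (\ref{eq:Ptail}), there is a constant $K_2$ such that $F\geq2$ for $N\geq K_2k$. For $N\leq K_2k$, the same lemma and $k=o(n)$ give
\[
F\geq\left(1+c\Big(\frac{N_H}N\Big)^q-C\frac Nn\right)\left(1+c\frac Nk\right)\geq1+\frac c2\left(\Big(\frac{N_H}N\Big)^q+\frac Nk\right).
\]
A minimizer must therefore satisfy $(N_H/N)^q+N/k\lesssim t$, that is, $N\asymp N_k$.

Suppose now that $k\leq K_1N_H$. At $N=N_H$ the quantity (\ref{eq:Porder}) is $O(N_H^{-2\beta})$. By (\ref{eq:Nbar}) and (\ref{eq:Ptail}), a minimizer has $N\leq\bar N$. It then satisfies $N_H^{-q}N^{2p}+N^{-2\beta}\lesssim N_H^{-2\beta}$, so $N\asymp N_H\asymp N_k$.

In both cases $N_k=o(\bar N)$ and $N_k=o(N_*)$, so Lemma \ref{lem:projected}(d) gives the error.

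For the last claim, Lemma \ref{lem:full}(a) shows that $H(\alpha)^2\asymp N_H^{-q}N^{2p}+N^{-2\beta}$. A minimizer $\alpha_H$ of $H$ thus has resolution $\asymp N_H$, and $r(\alpha_H)\asymp\delta\lesssim r_k(n^{-2p})$. If $k=o(N_H)$, then $\tau(\alpha_H)\to0$ by Lemma \ref{lem:projected}(a). Theorem \ref{thm:hd} applies with a constant $\kappa$.
\end{proof}

\begin{remark}
For $n^ak_H\leq k\leq N_H$ the order of $\alpha_k$ does not depend on $k$. This plateau lies above $N_*^{-2p}$ by a power of $n$, so a stable parameter does not indicate an optimal one. For $k\geq N_H$ one has $N_k=(m\sigma^2/k)^{-1/(q+1)}$. The rule then acts as if the noise variance were $m/k$ times its true value.
\end{remark}

\subsection{Weighted GCV and projected UPRE}

The weight $\omega=1$ oversmooths, and $\omega\to0$ drives the parameter to the lower end of the search interval. One might expect some intermediate weight to be right. The next theorem shows that the global minimizer instead jumps over all the good parameters.

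\begin{theorem}\label{thm:nogo}
There is a constant $c>0$ such that
\begin{equation}\label{eq:nogo}
\|x_k(\hat\alpha)-\xe\|\geq n^cN_*^{-\beta}
\end{equation}
for $\hat\alpha$ in the search interval, in each of the following cases:
\begin{enumerate}
\item[(i)] $n^ak_*\leq k\leq n^{1-a}$, and $\hat\alpha$ is a global minimizer of $P_{k,\omega}$ for some $\omega\in(0,1]$, or of $r_k^2-\gamma D_k$ for some $\gamma\geq0$;
\item[(ii)] $n^ak_*\leq k\leq n^{1-a}$, and $\hat\alpha$ is a stationary point of $P_k$;
\item[(iii)] $k\leq n^{-a}k_*$, and $\hat\alpha$ is arbitrary.
\end{enumerate}
On the other hand, $\|x_k(N_*^{-2p})-\xe\|\lesssim N_*^{-\beta}$ for all $n^ak_*\leq k\leq n^{1-a}$.
\end{theorem}
\begin{proof}
The last claim follows from (\ref{eq:Nbar}) and Lemma \ref{lem:projected}(d).

\emph{Reduction to one family.} Let $\hat\alpha$ minimize $P_{k,\omega}=r_k^2/W^2$, where $W=(1-\omega)(k+1)+\omega D_k$. For all $\alpha$ in the search interval,
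\[
r_k(\alpha)^2\geq r_k(\hat\alpha)^2\frac{W(\alpha)^2}{W(\hat\alpha)^2}\geq r_k(\hat\alpha)^2+\gamma\,(D_k(\alpha)-D_k(\hat\alpha)),\qquad\gamma=\frac{2\omega\,r_k(\hat\alpha)^2}{W(\hat\alpha)}.
\]
So in case (i) it suffices to consider minimizers of $r_k^2-\gamma D_k$.

\emph{Cases (i) and (ii).} Let $\hat N$ be the resolution of $\hat\alpha$, and put $\chi=\zeta/(q+2)$. Suppose, for a contradiction, that
\begin{equation}\label{eq:window}
n^{-\chi}N_*\leq\hat N\leq n^\chi N_* .
\end{equation}
Then $\hat N\to\infty$ and $\hat N=o(\bar N)$. In particular, $\hat\alpha$ is an interior point, and $(r_k^2)'(\hat\alpha)=\gamma D_k'(\hat\alpha)$. In case (ii) this identity holds with $\gamma=2r_k(\hat\alpha)^2/D_k(\hat\alpha)$.

By (\ref{eq:radau}), $\alpha(r_k^2)'(\alpha)=2\sum_{j\geq1}w_j\alpha^2\theta_j/(\alpha+\theta_j)^3$, which varies by a bounded factor on $[\hat\alpha,4\hat\alpha]$. Lemma \ref{lem:projected}(d) therefore gives
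\[
\hat\alpha(r_k^2)'(\hat\alpha)\lesssim r_k(4\hat\alpha)^2-r_k(\hat\alpha)^2\lesssim\hat N^{-q}+\sigma^2\hat N\lesssim n^{\chi(q+1)}\sigma^2\hat N .
\]
Combining this with Lemma \ref{lem:projected}(c) and (\ref{eq:Nbar}),
\begin{equation}\label{eq:gammasmall}
\gamma D_k(\hat\alpha)\lesssim n^{\chi(q+1)}\sigma^2\max\{\hat N,k\}\leq n^\zeta\sigma^2\max\{N_*,k\}\leq n^{-\zeta}\sigma^2\bar N .
\end{equation}
In case (ii), however, $\gamma D_k(\hat\alpha)=2r_k(\hat\alpha)^2\gtrsim m\sigma^2\geq\sigma^2\bar N$. In case (i), comparison with the parameter $\bar N^{-2p}$ gives
\[
\gamma D_k(\hat\alpha)\geq r_k(\hat\alpha)^2-r_k(\bar N^{-2p})^2\geq c\sigma^2\bar N-C\bar N^{-q}-C\sigma^2\hat N\gtrsim\sigma^2\bar N .
\]
Both bounds contradict (\ref{eq:gammasmall}), so (\ref{eq:window}) is false.

If $\hat N<n^{-\chi}N_*$, Lemma \ref{lem:projected}(d) shows that the error is $\gtrsim n^{\chi\beta}N_*^{-\beta}$. If $\hat N>\tilde N:=n^\chi N_*$, the same lemma and monotonicity give
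\[
r_k(\hat\alpha)^2\leq r_k(\tilde N^{-2p})^2\leq\|e\|^2-c\sigma^2\tilde N .
\]
By Lemma \ref{lem:full}(c), the squared error is then $\gtrsim\sigma^2\tilde N^{2p+1}=n^{\chi(2p+1)}N_*^{-2\beta}$.

\emph{Case (iii).} Here every $z\in\Kry_k$ is far from $\xe$. Choose $S=s_{Kk}$ as in the proof of Lemma \ref{lem:projected}, and put $M=k^{1+1/p}\leq n^{-a}N_*$. Then $h\asymp M^{-p}$ and $s_n=o(h)$, so every $I_j$ contains a singular value. There is an even polynomial $f$ of degree at most $2k$, with $f(0)=1$, such that
\[
v_i^T(z-\xe)=-f(s_i)\xi_i+(1-f(s_i))\,\varepsilon_i/s_i .
\]
Let $\mathcal T$ be the Chebyshev polynomial of degree $2k-1$, and let $G(s)=\mathcal T(s/S)/((2k-1)s/S)$. This even polynomial satisfies $|G(0)|=1$, and $|G|\leq\min\{1,800/j\}$ on $I_j$. If every $I_j$ contained a point where $|fG|<1/2$, Lemma \ref{lem:grid} with $d=4k$ and $R=S/2$ would give $|f(0)G(0)|<1$. Hence $|f|\geq\frac12\max\{1,j/800\}$ throughout some $I_j$.

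For $s_i\in I_j$ one has $i\lesssim M$, so $s_i|\xi_i|\gtrsim n^a\sigma$ and $|\varepsilon_i|=o(s_i|\xi_i|)$. Thus $|v_i^T(z-\xe)|\gtrsim j|\xi_i|$. By (\ref{eq:model}), there are $\gtrsim h(jh)^{-1-1/p}$ such indices, each with $\xi_i^2\asymp(jh)^{(2\beta+1)/p}$. Summing,
\[
\|z-\xe\|^2\gtrsim j\,(jh)^{2\beta/p}\gtrsim M^{-2\beta}\geq n^{2a\beta}N_*^{-2\beta}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:all}
For some $c>0$, inequality (\ref{eq:nogo}) holds for every $k\leq n^{1-a}$ and every global minimizer $\hat\alpha$ of $P_k$.
\end{corollary}
\begin{proof}
The ratio $k_*/k_H$ is at least a fixed positive power of $n$. After decreasing $a$, which does not change $\Omega_n$, one has $n^ak_H\leq n^{-a}k_*$. Theorem \ref{thm:orders} and Theorem \ref{thm:nogo}(iii) then cover all $k\leq n^{1-a}$.
\end{proof}

\begin{remark}
The reason for (i) is that a small $\alpha$ lets $x_k(\alpha)$ fit about $\bar N\gg k$ noise components, while the projected trace counts at most $k$. A penalty strong enough to prevent this also oversmooths. The theorem covers weights that depend on the data, such as the adaptive weights of \cite{CNO}, as well as $\omega=(k+1)/m$, provided that $P_{k,\omega}$ is minimized globally. Case (ii) covers the stationary points sought by the Newton iteration of \cite{GSL}. The theorem does not address non-global local minimizers for $\omega<1$, or the iterations $n^{-a}k_*<k<n^ak_*$.
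\end{remark}

\section{Conclusions and future work}\label{sec:end}

When the data are spread over a dense set of small singular values, the projected trace follows a square-root law on an explicit range of parameters. On that range projected GCV is, to leading order, the heuristic discrepancy principle. This accounts for its stability and, in the white noise model of Section \ref{sec:white}, for its oversmoothing. In that model, globally minimized weighted GCV with $k\leq n^{1-a}$ can reach the optimal rate only if $k$ is within a factor $n^{o(1)}$ of $k_*$. Weighting thus does not remove the need to stop at the right iteration.

Several questions remain. Severely ill-posed problems with well separated singular values do not satisfy (\ref{eq:assumption}) and need a different analysis. A suitably chosen local minimizer of weighted GCV may do better than the global one. Assumption (\ref{eq:assumption}) involves only the spectral mass of intervals, so the square-root law may extend to GKB without reorthogonalization. Its analogues for Arnoldi and flexible Krylov methods are also open.

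\end{document}
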